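# Smoothing Squares the Sparsity: Worst-Case Bounds on Restricted Smoothness for Nonsmooth Sparsity Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing methods for sparsity constrained optimization replace a nonsmooth convex loss by a function that is accurate and smooth on the $s$-sparse vectors of $\mathbb R^n$. Without the constraint, an $L$-Lipschitz convex loss can be approximated within $\epsilon$ with smoothness constant $L^2/(2\epsilon)$. This paper asks when $L$ can be replaced by the Lipschitz constant $L_r$ along $r$-sparse directions, for $4\le s\le r\le n$. The approximation is arbitrary and may lose an amount $\rho$ of convexity. Put $\delta=r\rho\epsilon/(sL_r^2)$. For $0<\delta\le(2\ln n)^{-2}$, we prove that the best smoothness constant for a worst-case loss is
$$\Theta\Big(\Big(1+\frac{\min\{n,\;s^2\ln(n/\delta)\}}{r}\Big)\frac{L_r^2}{\epsilon}\Big).$$
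The relevant order of sparsity is therefore about $s^2$, not $s$. For $\delta=0$, the ordinary Moreau envelope is worst-case optimal up to a factor $n/(n-3)$. A dimension-free bound holds for every $\delta>1/2$ and fails for every $\delta<1/2$, already for $\ell_1$ regression. As a consequence, there is a ridge-regularized $\ell_1$ regression problem on which hard thresholding is slower than projected subgradient descent by a factor $\Omega(\min\{s,n/s\})$. This holds for every fixed $\epsilon$-accurate convex surrogate, with step size at most its inverse smoothness constant. Our upper bounds are existence results, with no claim of efficient computation.

## 1. Introduction

Our subject is the smoothing step in methods for the problem
$$\min_{x\in\mathbb R^n}F(x)\triangleq f(x)+g(x),\quad s.t.\ \|x\|_0\le s.\tag{1}$$
The function $f$ is smooth and strongly convex on sparse vectors, and $g(x)=h(Ax-b)$ is a convex Lipschitz loss. A standard example is $\ell_1$ regression with a ridge term.

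The Smoothing Proximal Gradient Methods (SPGM) of Yuan (2024) replace $h$ by its Moreau envelope with parameter $\mu$. Let $L_h$ be the Lipschitz constant of $h$, and let $A_s$ be the norm of $A$ on differences of $s$-sparse vectors. Lemma 3.2 of that paper gives error $\epsilon=\mu L_h^2/2$ and restricted smoothness $M=A_s\|A\|/\mu$ for the smoothed loss. The step size of its hard thresholding variant, SPGM-IHT, uses the smaller value $A_s^2/\mu$. At a given accuracy, the product $\epsilon M$ determines the linear rate in Theorem 4.6 of that paper.

This product depends on how $g$ is split into $h$ and $A$. Without a sparsity constraint the dependence can be removed, because the Moreau envelope of $g$ itself achieves $\epsilon M=L^2/2$ with the true Lipschitz constant $L$. One might hope for the same under a sparsity constraint, with the Lipschitz constant along $s$-sparse directions. We show that no smoothing achieves this, and we quantify the loss.

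**Table 1.** Bounds on $\epsilon M$. Here $L$ is the Lipschitz constant along $r$-sparse directions, $4\le s\le r\le n$, $\delta$ is the normalized loss of convexity (Definition 2.3), and $n_\delta\triangleq\min\{n,s^2\ln(n/\delta)\}$.

| Setting | Upper bound | Worst-case lower bound |
|---|---|---|
| Yuan (2024), $\delta=0$ | $\frac12L_h^2A_s\lVert A\rVert$ | none given |
| $\delta=0$ | $\frac{n}{2r}L^2$ (Moreau envelope) | $\frac{n-3}{2r}L^2$ |
| $0<\delta\le(2\ln n)^{-2}$ | $O(1+n_\delta/r)L^2$ | $\Omega(1+n_\delta/r)L^2$ |
| $0<\delta<\frac12$ | $O(1+n_\delta/r)L^2$ | $\Omega\big((1-2\delta)^5\min\{n,s^2\}/r\big)L^2$ |
| $\frac12<\delta\le1$ | $\frac{4}{2\delta-1}L^2$ | $\frac12L^2$ |

Smoothing goes back to Moreau (1965) and Lasry & Lions (1986). Its algorithmic theory was developed by Nesterov (2005) and Beck & Teboulle (2012). Fercoq & Richtárik (2013) and Chorobura & Necoara (2024) compute blockwise smoothness constants for particular smoothings. These bounds involve either the global Lipschitz constant or a given representation of the loss.

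The closest lower bounds concern smoothing on the whole space. Samakhoana & Grimmer (2025a) characterize the optimal Euclidean smoothings of sublinear functions. Epasto et al. (2020) and Samakhoana & Grimmer (2025b) show that log-sum-exp is a nearly optimal smoothing of the maximum in the $\ell_\infty$ norm. It is also known that coordinatewise smoothing of $\|x\|_1$ on all of $\mathbb R^n$ forces $\epsilon M=\Omega(n)$. This is the dual form of the $\ell_\infty$ regularization barrier (Sidford & Tian, 2018). That barrier needs accuracy at dense points: on $s$-sparse vectors, the Huber function smooths $\|x\|_1$ with $\epsilon M=s/2$.

To our knowledge, this work leaves three questions open for Problem (1). ***(i)*** Does any barrier survive when the smoothing is tested only at feasible points? ***(ii)*** Which restricted Lipschitz constant controls the best smoothing? ***(iii)*** Does it help to spend some of the strong convexity of $f$?

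**Contributions.** ***(i)*** We construct two smoothings that trade convexity for restricted smoothness (Sections 2 and 3.1). ***(ii)*** We prove the lower bounds in Table 1, which hold for all smoothings (Section 3.2). They match the upper bounds up to constants for $\delta\le(2\ln n)^{-2}$, and they locate a sharp threshold at $\delta=1/2$. ***(iii)*** We show that no change of surrogate lets SPGM-IHT, with a fixed surrogate and its usual step size rule, match projected subgradient descent in the worst case (Section 4).

**Notations.** We write $\Sigma_s\triangleq\{x\in\mathbb R^n:\|x\|_0\le s\}$, and $\Pi_s$ keeps $s$ entries of largest magnitude. The norm $\|\cdot\|$ is Euclidean, $\mathbf 1_T$ is the indicator vector of $T$, and $e_i$ is a coordinate vector. For differentiable $G$, put $\mathcal Q_G(x,x')\triangleq G(x')-G(x)-\langle\nabla G(x),x'-x\rangle$. A sublinear function is convex and positively homogeneous. The letter $c$ denotes positive absolute constants.

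## 2. Smoothing Methods on the Sparse Set

The following assumption is in force throughout.

**Assumption 2.1.** We have $4\le s\le r\le n$. The function $g:\mathbb R^n\to\mathbb R$ is convex, and $|g(x+v)-g(x)|\le L\|v\|$ for all $x\in\mathbb R^n$ and $v\in\Sigma_r$.

**Definition 2.2.** (Restricted Smoothing) A differentiable $G:\mathbb R^n\to\mathbb R$ is an $(\epsilon,M,\rho)$-smoothing of $g$ if, for all $x,x'\in\Sigma_s$,
$$g(x)-\epsilon\le G(x)\le g(x),\qquad-\tfrac\rho2\|x'-x\|^2\le\mathcal Q_G(x,x')\le\tfrac M2\|x'-x\|^2.\tag{2}$$

**Remarks.** ***(i)*** Assumption 2.1 says that the $r$ largest entries of every subgradient have norm at most $L$. For $g(x)=h(Ax-b)$ and $r\le2s$, it holds with $L=L_hA_s$. ***(ii)*** The curvature conditions have the form of Assumption 2.2 of Yuan (2024), whose smoothing has $\rho=0$. ***(iii)*** If $f$ is restricted $V$-strongly convex, then $f+G$ is restricted $(V-\rho)$-strongly convex. Thus $\rho$ is the amount of strong convexity spent.

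**Definition 2.3.** (Price of Smoothing) For $\epsilon>0$ and $\rho\ge0$, let $\delta\triangleq r\rho\epsilon/(sL^2)$ and
$$\mathcal P(\delta)\triangleq\sup_g\ \inf\big\{\epsilon M/L^2:\ g\text{ has an }(\epsilon,M,\rho)\text{-smoothing}\big\},$$
where $g$ ranges over the functions satisfying Assumption 2.1.

Rescaling the argument and the values of $g$ changes neither $\delta$ nor $\epsilon M/L^2$. So $\mathcal P$ depends only on $(n,s,r,\delta)$, and until Section 4 we normalize
$$\epsilon=1,\qquad L=\sqrt r,\qquad\rho=s\delta.\tag{3}$$
Under (3), the entries of a subgradient outside its $r$ largest have magnitude at most $1$. Hence $g$ is $\sqrt n$-Lipschitz, and its Moreau envelope with parameter $2/n$ is a $(1,n/2,0)$-smoothing. We call a convex $g$ *flat* if all its subgradients lie in $[-1,1]^n$. A flat function satisfies Assumption 2.1 under (3) for every $r$.

We now describe two constructions. For each $y$, fix $p_y\in\partial g(y)$.

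▶ **Envelope strategy** ($1/2<\delta\le1$). This is a sup-inf convolution in the manner of Lasry & Lions (1986), built from truncated subgradients. Let $\hat p_y$ agree with $p_y$ on $\operatorname{supp}(y)$ and on the $r$ largest entries of $p_y$, and vanish elsewhere. With $\mu\triangleq\frac{2\delta-1}{4\delta r}$ and $\rho'\triangleq(1/\rho+\mu)^{-1}$, define
$$\begin{aligned}\phi(x)&\triangleq\sup_{y\in\Sigma_s}\big\{g(y)+\langle\hat p_y,x-y\rangle-\tfrac{\rho'}2\|x-y\|^2\big\},\\ G(x)&\triangleq\min_z\big\{\phi(z)+\tfrac1{2\mu}\|z-x\|^2\big\}-\tfrac s{2\rho'}.\end{aligned}\tag{4}$$

▶ **Hybrid strategy** ($0<\delta\le1/2$). This applies Moreau smoothing to the large entries of the subgradients and log-sum-exp smoothing to the small ones. Let $u_y\triangleq\Pi_r(p_y)$, $\mathcal N\triangleq\Sigma_{2s}\cap\frac1{16n}\mathbb Z^n$, and $\eta\triangleq(8s\ln(8n/\delta))^{-1}$. Define
$$\begin{aligned}E_y(x)&\triangleq g(y)+\langle p_y,x-y\rangle-\tfrac\rho2\|x-y\|^2,\\ \Psi(x,z)&\triangleq\eta\ln\sum_{y\in\mathcal N}\exp\big([E_y(x)-\langle u_y,z\rangle]/\eta\big),\\ G(x)&\triangleq\min_z\big\{\Psi(x,z)+r\|z\|^2\big\}-\tfrac12.\end{aligned}\tag{5}$$

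## 3. Smooth and Optimality Analysis

### 3.1 Smooth Analysis

**Theorem 3.1.** (Proof in Appendix B.1) For $1/2<\delta\le1$, the function (4) is a $(1,M,\rho)$-smoothing of $g$ with $M=4r/(2\delta-1)$.

**Theorem 3.2.** (Proof in Appendix B.2) For $0<\delta\le1/2$, the function (5) is a $(1,M,\rho)$-smoothing of $g$ with $M=2r+96s^2\ln(8n/\delta)$.

**Remarks.** ***(i)*** An inverse-polynomial loss of convexity already reduces the Moreau bound $n/2$ to $O(r+s^2\ln n)$. ***(ii)*** Both constructions range over all supports, and we do not claim that they can be evaluated efficiently.

### 3.2 Optimality Analysis

The first lower bound covers every $\delta$ below the threshold.

**Theorem 3.3.** (Proof in Appendix B.3) ***Lower Bound for $\ell_1$ Regression.*** For $0\le\delta<1/2$, there is a $0/1$ matrix $A$ whose rows have disjoint supports such that every $(1,M,\rho)$-smoothing of the flat function $g(x)=\|Ax\|_1$ satisfies
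$$M\ge2^{-16}(1-2\delta)^5\min\{n,s^2\}.$$

**Remarks.** ***(i)*** This matrix satisfies $L_h^2\|A\|^2\le\min\{n,s^2\}$. On this instance, the smoothing in Lemma 3.2 of Yuan (2024) is therefore optimal among all smoothings, up to a factor depending only on $\delta$. ***(ii)*** The proof uses (2) only in a ball of radius $O(((1-2\delta)s)^{-1/2})$ around the minimizer $0$, and only for pairs with $x'-x\in\Sigma_s$. Localizing the definition does not avoid the bound.

Going beyond $s^2$ takes a different idea. The classical martingale argument (Pisier, 1975) takes many small steps with random signs. Along them a smooth function gains little, while the $\ell_1$ norm grows linearly. Such a walk soon leaves $\Sigma_s$. We return to a very sparse point after each step by storing the history of the walk in a few coordinates.

**Definition 3.4.** (Address System) An address system with parameters $(D,N,\theta,R)$ consists of vectors $a_\sigma\in[-1,1]^N$ for $\sigma\in\{\pm1\}^D$, and vectors $z_w\in\mathbb R^N$ for sign words $w$ of length $|w|\le D$, with $z_\emptyset=0$. For all $\sigma$, all $|w|<D$ and all $\xi\in\{\pm1\}$, we require:

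- **(a)** $\langle a_\sigma,z_{w\xi}-z_w\rangle\le\xi\sigma_{|w|+1}$.
- **(b)** $\langle a_\sigma,z_\sigma\rangle\ge\theta D$.
- **(c)** $|\operatorname{supp}(z_w)\cup\operatorname{supp}(z_{w\xi})|\le3$ and $1+\|z_{w\xi}-z_w\|^2\le R^2$.

**Lemma 3.5.** (Proof in Appendix B.4) For every $D\ge1$, the following address systems exist.

- **(a)** One with $N\le2^{D+1}$, $\theta=1$ and $R=2D$, in which $a_\sigma$ is linear in $\sigma$.
- **(b)** For each $K\ge3$, one with $N=3$, $\theta=1-2/(K-1)^2$ and $R=4K^{2D}$.

**Lemma 3.6.** (Proof in Appendix B.5) Take an address system and an integer $q\ge1$ with $4q\le s$ and $q(N+qD)\le n$. Put $\kappa\triangleq R\sqrt{2\rho/q}$. There is a flat polyhedral $g$ such that every $(1,M,\rho)$-smoothing of $g$ satisfies
$$\theta\Lambda-1\le\frac{M\Lambda^2}{2q^2D}+2\kappa\Lambda+\frac{\kappa^2\Lambda^2}4\qquad\text{for all }\Lambda>0.\tag{6}$$
If $a_\sigma$ is linear in $\sigma$, then $g(x)=\|Ax\|_1$ for some matrix $A$.

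**Theorem 3.7.** (Proof in Appendix B.6) ***The Logarithmic Factor.*** For $0<\delta\le1/4$, there is a flat polyhedral $g$ such that every $(1,M,\rho)$-smoothing of $g$ satisfies
$$M\ge c\min\{n,\ s^2\ln(n/\delta),\ s^2/\sqrt\delta\}.$$
If $\delta\ge1/n$, one can take $g(x)=\|Ax\|_1$.

The main theorem collects these bounds.

**Theorem 3.8.** (Proof in Appendix B.7) ***The Price of Smoothing.*** Let $4\le s\le r\le n$ and $n_\delta\triangleq\min\{n,s^2\ln(n/\delta)\}$. The price $\mathcal P(\delta)$ is nonincreasing in $\delta$ and is at least $1/2$. Moreover:

- **(a)** $\frac{n-3}{2r}\le\mathcal P(0)\le\frac n{2r}$.
- **(b)** If $0<\delta\le1/2$, then $\mathcal P(\delta)\le2+192\,n_\delta/r$. If $0<\delta\le(2\ln n)^{-2}$, then also $\mathcal P(\delta)\ge c(1+n_\delta/r)$.
- **(c)** If $\delta<1/2$, then $\mathcal P(\delta)\ge2^{-16}(1-2\delta)^5\min\{n,s^2\}/r$.
- **(d)** If $1/2<\delta\le1$, then $\mathcal P(\delta)\le4/(2\delta-1)$.

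**Remarks.** ***(i)*** For $0<\delta\le(2\ln n)^{-2}$, the classical relation $\epsilon M=O(L^2)$ holds for all losses exactly when $r=\Omega(n_\delta)$. ***(ii)*** By Part (a), exactly convex smoothing on the $4$-sparse vectors is, in the worst case, essentially as costly as smoothing on all of $\mathbb R^n$. That example has exponentially many pieces and uses exponentially large points.

## 4. Convergence Analysis

We now drop the normalization (3), set $r=s$, and consider $F(x)=\frac V2\|x\|^2+g(x)$ with $V>0$. Put $\epsilon_0\triangleq L^2/(2V)$. Every $x\in\Sigma_s$ satisfies
$$F(x)\ge F(0)-L\|x\|+\tfrac V2\|x\|^2\ge F(0)-\epsilon_0.$$
So the zero vector always solves Problem (1) to accuracy $\epsilon_0$.

We call a differentiable $\mathcal G$ an *$(\epsilon,H)$-surrogate* if $F-\epsilon\le\mathcal G\le F$ and $0\le\mathcal Q_{\mathcal G}(x,x')\le\frac H2\|x'-x\|^2$ on $\Sigma_s$. Equivalently, $\mathcal G-\frac V2\|\cdot\|^2$ is an $(\epsilon,H-V,V)$-smoothing of $g$. Here $\delta=\epsilon/(2\epsilon_0)$, so rescaling Theorems 3.1 and 3.3 gives the following.

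**Corollary 4.1.** Let $0<\beta<1$.

- **(a)** If $\epsilon=(1+\beta)\epsilon_0$, every $g$ admits an $(\epsilon,H)$-surrogate with $H=V+4L^2/(\beta\epsilon)$.
- **(b)** If $\epsilon=(1-\beta)\epsilon_0$, there is a loss $g(x)=\|Ax\|_1$ for which every $(\epsilon,H)$-surrogate has $H\ge2^{-16}\beta^5\min\{s,n/s\}L^2/\epsilon$.

**Remarks.** ***(i)*** Dimension-free smoothing stops exactly at the accuracy that the zero vector guarantees. ***(ii)*** Since $F$ grows like $\frac V2\|x\|^2$, no surrogate has strong convexity constant above $V$. For $n\ge s^2$ and $\epsilon\le\epsilon_0/2$, every surrogate in Part (b) therefore has restricted condition number at least $cs\epsilon_0/\epsilon$. This exceeds $s$ when $\epsilon/\epsilon_0$ is small. The relaxed-sparsity guarantees for smooth objectives require $s$ to exceed the condition number (Jain et al., 2014; Axiotis & Sviridenko, 2020), so they then apply to no such surrogate at this sparsity level.

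The next theorem compares smoothing with projected subgradient descent (Liu et al., 2019).

**Theorem 4.2.** (Proof in Appendix C) ***Smoothing Can Be Slower than Subgradient Descent.*** Let $n>s$ and $\epsilon\le\epsilon_0/2$. There are a loss $g(x)=\|Ax\|_1$ satisfying Assumption 2.1 with $r=s$, and a point $x^0\in\Sigma_1$ with $F(x^0)=4\epsilon$, such that $\min F=F(0)=0$ and:

- **(a)** For every $(\epsilon,H)$-surrogate $\mathcal G$, the iterates $x^{t+1}=\Pi_s(x^t-\nabla\mathcal G(x^t)/H)$ satisfy $F(x^t)>2\epsilon$ for all $t\le c\min\{s,n/s\}L^2/(V\epsilon)$.
- **(b)** The iterates $x^{t+1}=\Pi_s(x^t-\frac\epsilon{4L^2}p^t)$, with any $p^t\in\partial F(x^t)$, satisfy $F(x^t)\le2\epsilon$ for some $t\le16L^2/(V\epsilon)$.

**Remarks.** ***(i)*** Part (a) includes SPGM-IHT with constant $\mu\le2\epsilon/L_h^2$ and its auxiliary variable initialized by the proximal step. The minimizer is $\bar x=0$, so the irreducible term $L_F\|\bar x\|$ in Yuan's Theorem 4.6 vanishes and only the rate is at issue. ***(ii)*** Part (a) does not cover line search, momentum, or surrogates that change during the run.

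## 5. Conclusions

When little convexity is given up, worst-case smoothing on $s$-sparse vectors is governed by the Lipschitz constant of order $\min\{n,s^2\ln(n/\delta)\}$. The factor $L_hA_s$ in SPGM therefore cannot in general be replaced by the restricted Lipschitz constant of the loss, whichever smoothing is used.

Three points remain open. For $(2\ln n)^{-2}<\delta<1/2$, our bounds leave a gap of at most a factor $O((1-2\delta)^{-5}\ln n)$. We do not know whether the price is bounded at $\delta=1/2$. We also do not know whether an efficiently computable smoothing attains Theorem 3.2.

---

# Appendix

Appendix A gives two auxiliary lemmas. Appendices B and C prove the results of Sections 3 and 4.

## A. Some Useful Lemmas

**Lemma A.1.** Let $G$ be an $(\epsilon,M,\rho)$-smoothing of a sublinear function $g$.

- **(a)** If $v\in\Sigma_s$ and $g(v)=g(-v)>0$, then $\epsilon M\ge g(v)^2/(2\|v\|^2)$.
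- **(b)** If $|\operatorname{supp}(x)\cup\operatorname{supp}(v)|\le s$, then $\langle\nabla G(x),v\rangle\le g(v)+\sqrt{2\rho\epsilon}\,\|v\|$.

*Proof.* **(a)** Scale $v$ so that $g(v)=2\epsilon$. Then
$$\epsilon\le\tfrac12[G(v)+G(-v)]\le G(0)+\tfrac M2\|v\|^2\le\tfrac M2\|v\|^2,$$
which is the claim.

**(b)** For $\lambda>0$ we have $x+\lambda v\in\Sigma_s$. By (2) and sublinearity,
$$\lambda\langle\nabla G(x),v\rangle\le G(x+\lambda v)-G(x)+\tfrac\rho2\lambda^2\|v\|^2\le\lambda g(v)+\epsilon+\tfrac\rho2\lambda^2\|v\|^2.$$
Divide by $\lambda$ and take the infimum over $\lambda$. ∎

**Lemma A.2.** With the parameters of (5), every $x\in\mathbb R^n$ satisfies
$$\eta\ln\sum_{y\in\mathcal N}\exp\big(-\tfrac\rho{4\eta}\|x-y\|^2\big)\le\tfrac12.$$

*Proof.* We have $\rho/(4\eta)\ge\delta$, since $s\ge4$ and $\eta\le1$. The sum of a nonnegative unimodal function over a grid is at most its maximum plus its integral divided by the mesh. Each free coordinate therefore contributes a factor of at most $1+16n\sqrt{\pi/\delta}\le30n/\sqrt\delta$. There are at most $n^{2s}$ supports of size $\min\{2s,n\}$. Hence the sum is at most $(30n^2/\sqrt\delta)^{2s}\le(8n/\delta)^{4s}$. ∎

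## B. Proofs for Section 3

### B.1 Proof of Theorem 3.1

Since $g$ is Lipschitz and $\|\hat p_y\|^2\le r+s\le2r$, the function $\phi$ is finite. The function $\phi+\frac{\rho'}2\|\cdot\|^2$ is a supremum of affine functions, so it is convex. As $1/\mu>\rho'$, the minimum in (4) is attained.

**(a) Curvature.** The function $G-\frac1{2\mu}\|\cdot\|^2$ is an infimum of affine functions, so it is concave. Up to a constant, $G(x)+\frac\rho2\|x\|^2$ equals
$$\min_z\ \big[\phi(z)+\tfrac{\rho'}2\|z\|^2\big]+\big[\tfrac\rho2\|x\|^2+\tfrac1{2\mu}\|z-x\|^2-\tfrac{\rho'}2\|z\|^2\big].$$
By Cauchy–Schwarz, $\|z\|^2\le(1/\rho+\mu)(\rho\|x\|^2+\|z-x\|^2/\mu)$. So the second bracket is a nonnegative quadratic form, hence jointly convex in $(x,z)$. It follows that $G+\frac\rho2\|\cdot\|^2$ is convex.

Being both semiconvex and semiconcave, $G$ is differentiable. It satisfies the curvature bounds in (2) with $M=1/\mu\le4r/(2\delta-1)$.

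**(b) Accuracy.** Let $x,y\in\Sigma_s$. The vector $p_y-\hat p_y$ has entries in $[-1,1]$ and vanishes on $\operatorname{supp}(y)$. Outside $\operatorname{supp}(y)$, the vector $x-y$ has at most $s$ nonzero entries. Therefore
$$g(y)+\langle\hat p_y,x-y\rangle\le g(x)+\sqrt s\,\|x-y\|.$$
This gives $\phi(x)\le g(x)+s/(2\rho')$, and so $G(x)\le g(x)$. In the other direction,
$$g(x)-G(x)\overset{①}{\le}\frac{\|\hat p_x\|^2}{2(1/\mu-\rho')}+\frac s{2\rho'}\overset{②}{\le}r\mu(1+\mu\rho)+\frac1{2\delta}+\frac{s\mu}2\overset{③}{\le}2r\mu+\frac1{2\delta}=1.$$
Step ① takes $y=x$ in the supremum defining $\phi(z)$ and minimizes over $z$. Step ② uses the definition of $\rho'$ and $\|\hat p_x\|^2\le2r$. Step ③ uses $s\le r$ and $\mu\rho\le1/4$. ∎

### B.2 Proof of Theorem 3.2

Convexity of $g$ gives
$$E_y(x)\le g(x)-\tfrac\rho2\|x-y\|^2.\tag{7}$$
Hence the series in (5) and all its derivatives converge locally uniformly.

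The function $\Psi(x,z)+\frac\rho2\|x\|^2$ is a log-sum-exp of affine functions, so it is jointly convex. Thus $G+\frac\rho2\|\cdot\|^2$ is convex, which is the lower curvature bound in (2). The objective in (5) is strongly convex in $z$. By the implicit function theorem, its minimizer $z(x)$ and the function $G$ are smooth.

Fix $x\in\Sigma_{2s}$.

**(a) Accuracy.** Rounding each coordinate of $x$ gives $y^\circ\in\mathcal N$ with $\|x-y^\circ\|\le1/(32\sqrt n)$. Since $g$ is $\sqrt n$-Lipschitz and $\rho\le n$,
$$E_{y^\circ}(x)\ge g(x)-\tfrac18.\tag{8}$$
Keeping only the term $y^\circ$, we obtain
$$G(x)\ge g(x)-\tfrac18+\min_z\{r\|z\|^2-\sqrt r\|z\|\}-\tfrac12=g(x)-\tfrac78.$$
Taking $z=0$ and using (7) and Lemma A.2 gives $G(x)\le g(x)$.

**(b) A moment bound.** Let $z=z(x)$, and let $\mathbb E$ denote expectation over $y\in\mathcal N$ with probabilities
$$\omega_y\triangleq\exp\big([E_y(x)-\langle u_y,z\rangle-\Psi(x,z)]/\eta\big).$$
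Optimality of $z$ reads $2rz=\mathbb Eu_y$. Since $\|u_y\|\le\sqrt r$, we get $|\langle u_y,z\rangle|\le1/2$ for all $y$. With (7) and (8), this yields
$$\omega_y\le\exp\big([\tfrac98-\tfrac\rho2\|x-y\|^2]/\eta\big).$$
Jensen's inequality and Lemma A.2 then give
$$\tfrac\rho4\mathbb E\|x-y\|^2\le\eta\ln\mathbb E\exp\big(\tfrac\rho{4\eta}\|x-y\|^2\big)\le\tfrac98+\tfrac12\le2.\tag{9}$$

**(c) Smoothness.** Let $v\in\Sigma_{2s}$ be a unit vector. The function
$$\lambda\mapsto\Psi(x+\lambda v,z+\lambda v)+r\|z+\lambda v\|^2-\tfrac12$$
majorizes $G(x+\lambda v)$, with equality at $\lambda=0$. Comparing second derivatives at $0$,
$$\begin{aligned}v^{\mathsf T}\nabla^2G(x)v&\le2r-\rho+\tfrac1\eta\operatorname{Var}\big(\langle p_y-u_y+\rho(y-x),v\rangle\big)\\&\overset{①}{\le}2r+\tfrac1\eta\big(4s+2\rho^2\mathbb E\|x-y\|^2\big)\overset{②}{\le}2r+\tfrac{12s}\eta.\end{aligned}$$
Step ① uses $\|p_y-u_y\|_\infty\le1$ and $\|v\|_1^2\le2s$. Step ② uses (9) and $\rho\le s/2$.

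The last expression equals $2r+96s^2\ln(8n/\delta)$. A segment between two points of $\Sigma_s$ lies in $\Sigma_{2s}$ and has its direction in $\Sigma_{2s}$. Integrating along it proves the upper curvature bound. ∎

### B.3 Proof of Theorem 3.3

Put $\beta\triangleq1-2\delta$ and $K\triangleq\lceil4/\beta\rceil$, so that $5\le K+1\le6/\beta$. If $s<(K+1)^2$, take $g(x)=|x_1+\dots+x_s|$. Lemma A.1(a) gives $M\ge s/2\ge\beta^2s^2/72$, which suffices. Assume from now on that $s\ge(K+1)^2$.

**(a) The instance.** Define
$$d\triangleq\Big\lfloor\min\Big\{\frac ns,\frac s{(K+1)^2}\Big\}\Big\rfloor,\qquad m\triangleq\Big\lfloor\frac s{(K+1)d}\Big\rfloor,\qquad k\triangleq Kmd.$$
Since $m\ge K+1$, the rounding in $m$ loses at most a factor $\frac{K+1}{K+2}$. Therefore
$$md+k\le s,\qquad k\ge\tfrac K{K+2}s\ge\tfrac23s,\qquad\tfrac{2\rho}k\le(1-\beta)(1+\tfrac2K)\le1-\tfrac\beta2.\tag{10}$$
Choose pairwise disjoint sets $S_1,T_1,\dots,S_d,T_d$ with $|S_j|=m$ and $|T_j|=k$. They fit because $d(m+k)\le ds\le n$. Let
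$$g(x)\triangleq\sum_{j=1}^d|\langle\mathbf 1_{S_j\cup T_j},x\rangle|.$$

Let $G$ be a $(1,M,\rho)$-smoothing of $g$. Lemma A.1(a) with $v=\mathbf 1_{T_1}$ gives $M\ge k/2\ge\rho$. Put $\tilde G\triangleq G+\frac\rho2\|\cdot\|^2$ and $\tilde M\triangleq M+\rho\le2M$. On $\Sigma_s$,
$$0\le\mathcal Q_{\tilde G}(x,x')\le\tfrac{\tilde M}2\|x'-x\|^2.\tag{11}$$
For $\sigma\in\{\pm1\}^d$, define
$$x_\sigma\triangleq\frac2{md}\sum_j\sigma_j\mathbf 1_{S_j},\qquad p_\sigma\triangleq\nabla\tilde G(x_\sigma).$$
Then $g(x_\sigma)=2$ and $\|x_\sigma\|^2=4K/k$. By (11), (2) and (10),
$$\langle p_\sigma,x_\sigma\rangle\le\tilde G(2x_\sigma)-\tilde G(x_\sigma)\le3+\tfrac{3\rho}2\cdot\tfrac{4K}k\le3(K+1).\tag{12}$$

**(b) The gradient is large outside the support.** Split each $T_j$ into $d$ equal parts $T_{j1},\dots,T_{jd}$, and let $v_l\triangleq\frac2k\sum_j\sigma_j\mathbf 1_{T_{jl}}$. Then $x_\sigma-v_l\in\Sigma_s$, $g(x_\sigma-v_l)=0$, and $\|v_l\|^2=4/k$. Since $v_l$ is orthogonal to $x_\sigma$, (2) gives
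$$0\ge G(x_\sigma-v_l)\ge G(x_\sigma)-\langle p_\sigma,v_l\rangle-\tfrac{2\rho}k\ge\tfrac\beta2-\langle p_\sigma,v_l\rangle.$$
Summing over $l$, we obtain
$$\sum_j\sigma_j\langle p_\sigma,\mathbf 1_{T_j}\rangle\ge\beta kd/4.\tag{13}$$

**(c) Comparing neighbours.** This step is a restricted form of the cocoercivity argument of Baillon & Haddad (1977). Let $\sigma^j$ be $\sigma$ with its $j$-th sign flipped, and put $\lambda\triangleq\beta/(2\tilde M)$. The point $x_{\sigma^j}+\lambda\sigma_j\mathbf 1_{T_j}$ lies in $\Sigma_s$. Using (11), bound $\tilde G$ at this point from above by expanding at $x_{\sigma^j}$, and from below by expanding at $x_\sigma$. This gives
$$\tilde G(x_{\sigma^j})-\tilde G(x_\sigma)+\langle p_\sigma,x_\sigma-x_{\sigma^j}\rangle\ge\lambda\sigma_j\langle p_\sigma-p_{\sigma^j},\mathbf 1_{T_j}\rangle-\tfrac{\tilde M}2\lambda^2k.$$
Average over a uniformly random $\sigma$ and sum over $j$. The function values cancel, and $\sum_j(x_\sigma-x_{\sigma^j})=2x_\sigma$. Hence
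$$\begin{aligned}6(K+1)\overset{①}{\ge}2\,\mathbb E\langle p_\sigma,x_\sigma\rangle&\overset{②}{\ge}2\lambda\,\mathbb E\sum_j\sigma_j\langle p_\sigma,\mathbf 1_{T_j}\rangle-\tfrac{\tilde M}2\lambda^2kd\\&\overset{③}{\ge}\tfrac{kd}2(\lambda\beta-\tilde M\lambda^2)=\frac{\beta^2kd}{8\tilde M}.\end{aligned}$$
Step ① is (12). Step ② uses the change of variable $\sigma\mapsto\sigma^j$ in the term containing $p_{\sigma^j}$. Step ③ is (13).

Finally, $d\ge\min\{n,s^2\}/(2s(K+1)^2)$ and $k\ge2s/3$. Therefore
$$M\ge\frac{\tilde M}2\ge\frac{\beta^2\min\{n,s^2\}}{288(K+1)^3}\ge2^{-16}\beta^5\min\{n,s^2\}.\qquad∎$$

### B.4 Proof of Lemma 3.5

**(a)** Use one coordinate for each nonempty word $w$. Set $z_w\triangleq De_w$ and $(a_\sigma)_w\triangleq\frac1D\sum_{j\le|w|}w_j\sigma_j$. Then $\langle a_\sigma,z_w\rangle=\sum_{j\le|w|}w_j\sigma_j$, so properties (a) and (b) hold with equality for $\theta=1$. Property (c) holds because $1+2D^2\le4D^2$.

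**(b)** Put $\tau_w\triangleq\sum_{j\le|w|}w_jK^{-j}\in[-\frac12,\frac12]$ and $a_\sigma\triangleq(1,\tau_\sigma,\tau_\sigma^2)$. For a word $w'=w\xi$ of length $j$, let $z_{w'}-z_w$ be the coefficient vector of the quadratic
$$P_{w'}(\tau)\triangleq1-2K^{2j}(\tau-\tau_{w'})^2.$$
Its norm is at most $3K^{2j}$, which gives property (c). Also $\langle a_\sigma,z_{w'}-z_w\rangle=P_{w'}(\tau_\sigma)$. There are two cases.

- If $\sigma$ extends $w'$, then $|\tau_\sigma-\tau_{w'}|\le K^{-j}/(K-1)$. Hence $\theta\le P_{w'}(\tau_\sigma)\le1=\xi\sigma_j$.
- Otherwise the two words first differ at some position $i\le j$. Then $|\tau_\sigma-\tau_{w'}|\ge2K^{-i}-2K^{-i}/(K-1)\ge K^{-j}$. Hence $P_{w'}(\tau_\sigma)\le-1\le\xi\sigma_j$.

This proves property (a). Summing the first case over the prefixes of $\sigma$ proves property (b). ∎

### B.5 Proof of Lemma 3.6

**(a) The instance.** Reserve $q$ disjoint groups of coordinates. Group $i$ has $N$ address coordinates, whose values we denote by $x^{(i)}$, and $D$ test blocks $T_{i1},\dots,T_{iD}$ of size $q$. Define
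$$g(x)\triangleq\sum_{i=1}^q\max_{\sigma\in\{\pm1\}^D}\Big[\langle a_\sigma,x^{(i)}\rangle+\sum_{j=1}^D\sigma_j\langle\mathbf 1_{T_{ij}},x\rangle\Big].$$
This function is flat, polyhedral and sublinear. If $a_\sigma$ is linear in $\sigma$, each maximum is a sum of $D$ absolute values of linear forms. Let $G$ be a $(1,M,\rho)$-smoothing of $g$.

**(b) The walk.** Put $\alpha\triangleq\Lambda/(qD)$, and draw $\sigma^{(1)},\dots,\sigma^{(q)}\in\{\pm1\}^D$ independently and uniformly. For $1\le j\le D$ and $I\subseteq[q]\triangleq\{1,\dots,q\}$, define a point $x_{j,I}$ supported on address coordinates. Its address in group $i$ is $\alpha z_w$, where $w$ is the prefix of $\sigma^{(i)}$ of length $j$ if $i\in I$, and of length $j-1$ otherwise. Then $x_{1,\emptyset}=0$ and $x_{j,[q]}=x_{j+1,\emptyset}$. Property (b) gives
$$g(x_{D,[q]})\ge\theta qD\alpha=\theta\Lambda.\tag{14}$$

**(c) One step.** Fix $j$, a set $I$ of size $m\ge1$, and $i\in I$. Write $\xi_i\triangleq\sigma^{(i)}_j$ and
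$$y_i\triangleq x_{j,I\setminus\{i\}}+\tfrac{\alpha\xi_i}q\mathbf 1_{T_{ij}}\in\Sigma_{4q}.$$
The sign $\xi_i$ is independent of $x_{j,I\setminus\{i\}}$. So the upper curvature bound in (2) gives
$$\mathbb EG(y_i)\le\mathbb EG(x_{j,I\setminus\{i\}})+\frac{M\alpha^2}{2q}.\tag{15}$$
Let $\Delta_i$ be the $j$-th address increment $z_{w\xi_i}-z_w$ of $\sigma^{(i)}$, placed in the address coordinates of group $i$. Then $x_{j,I}-y_i=\alpha v_i$, where $v_i\triangleq\Delta_i-\frac{\xi_i}q\mathbf 1_{T_{ij}}$ and $\|v_i\|\le R$. The lower curvature bound in (2), expanded at $x_{j,I}$, gives
$$G(x_{j,I})\le G(y_i)+\alpha\langle\nabla G(x_{j,I}),v_i\rangle+\tfrac\rho2\alpha^2R^2.\tag{16}$$

**(d) The linear terms.** We bound these jointly over $i\in I$. Let $e_{ijl}$ be the $l$-th coordinate vector of $T_{ij}$. The sum $\sum_{i\in I}v_i$ is the average over $l\in[q]$ of the sparse vectors
$$v^{(l)}\triangleq\sum_{i\in I}(\Delta_i-\xi_ie_{ijl}).$$
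Property (a) gives $g(v^{(l)})\le0$. Property (c) gives $\|v^{(l)}\|\le R\sqrt m$ and $|\operatorname{supp}(x_{j,I})\cup\operatorname{supp}(v^{(l)})|\le4q\le s$. By Lemma A.1(b),
$$\frac1m\sum_{i\in I}\langle\nabla G(x_{j,I}),v_i\rangle\le R\sqrt{2\rho/m}.\tag{17}$$

**(e) Summation.** Let $\Gamma_{j,m}$ be the mean of $\mathbb EG(x_{j,I})$ over all sets $I$ of size $m$. Deleting a uniformly random element from a uniformly random $m$-set leaves a uniformly random $(m-1)$-set. Thus (15)–(17) imply
$$\Gamma_{j,m}-\Gamma_{j,m-1}\le\frac{M\alpha^2}{2q}+\alpha R\sqrt{2\rho/m}+\frac{\rho\alpha^2R^2}2.$$
Sum over $m\le q$ and $j\le D$, using $\sum_{m\le q}m^{-1/2}\le2\sqrt q$. The left side telescopes, and we obtain
$$\mathbb EG(x_{D,[q]})-G(0)\le\frac{M\Lambda^2}{2q^2D}+2\kappa\Lambda+\frac{\kappa^2\Lambda^2}{4D}.$$
By (14) and $G(0)\le0$, the left side is at least $\theta\Lambda-1$. ∎

### B.6 Proof of Theorem 3.7

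Put $D_*\triangleq\min\{n/s^2,\ln(n/\delta),\delta^{-1/2}\}$. We must prove $M\ge cs^2D_*$. If $D_*<160$, then $s^2D_*\le160\min\{n,s^2\}$, and Theorem 3.3 applies.

Otherwise let $D\triangleq\lfloor D_*/160\rfloor\ge D_*/320$ and $q\triangleq\lfloor s/4\rfloor\ge s/8$. Then $q\le\sqrt n/4$ and $q^2D\le n/2$. We choose an address system with $\theta\ge1/2$, $qN\le n/2$ and $R\sqrt\delta\le1/80$.

**Case 1).** If $\delta\ge1/n$, use Lemma 3.5(a). Here $D\le(\ln n)/80$, so $N\le2\sqrt n$. Also $R\sqrt\delta=2D\sqrt\delta\le1/80$.

**Case 2).** If $\delta<1/n$, use Lemma 3.5(b) with $K=3$. Here $160D\le2\ln(1/\delta)$, so $R\sqrt\delta\le4(9e^{-40})^D\le1/80$. Also $N=3\le2\sqrt n$.

In both cases Lemma 3.6 applies, and $\kappa\le4R\sqrt\delta\le1/20$. Taking $\Lambda=4$ in (6) gives $1\le8M/(q^2D)+0.41$. Hence $M\ge q^2D/16\ge cs^2D_*$. ∎

### B.7 Proof of Theorem 3.8

Under (3), the price of a smoothing is $M/r$. Monotonicity in $\delta$ is immediate from (2). Lemma A.1(a), applied to $g(x)=\sqrt r|x_1|$, gives $\mathcal P\ge1/2$.

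**(a)** The Moreau envelope gives the upper bound. For the lower bound, apply Lemma 3.6 with $q=1$, $D=n-3$, and the system of Lemma 3.5(b). Here $\kappa=0$, and $\Lambda=2/\theta$ in (6) gives $M\ge\theta^2(n-3)/2$. Let $K\to\infty$, so that $\theta\to1$.

**(b)** Since $n/\delta\ge8$, we have $\ln(8n/\delta)\le2\ln(n/\delta)$. The better of the Moreau envelope and Theorem 3.2 gives the upper bound. If $\delta\le(2\ln n)^{-2}$, then $\delta\le1/4$ and $\ln(n/\delta)\le2\delta^{-1/2}$. Theorem 3.7 then gives $\mathcal P\ge cn_\delta/r$, which we combine with $\mathcal P\ge1/2$.

Parts **(c)** and **(d)** are Theorems 3.3 and 3.1. ∎

## C. Proofs for Section 4

*Proof of Theorem 4.2.* Take the matrix of Corollary 4.1(b) in dimension $n-1$, where now $\beta\ge1/2$, and append a zero column. A surrogate restricts to a surrogate on $\{x_n=0\}$. So every $(\epsilon,H)$-surrogate satisfies
$$H\ge c\min\{s,n/s\}L^2/\epsilon.\tag{18}$$
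Put $\nu\triangleq\sqrt{2\epsilon/V}$ and $x^0\triangleq2\nu e_n$. Then $F(x^0)=4\epsilon$, and $F(x)\ge\epsilon\|x\|^2/\nu^2$ for all $x$.

**(a)** Each step minimizes over $\Sigma_s$ a quadratic majorant of $\mathcal G$ that is exact at $x^t$. Hence $\mathcal G(x^t)$ is nonincreasing. It follows that $F(x^t)\le5\epsilon$ and $\|x^t\|\le\sqrt5\,\nu$ for all $t$.

We show by induction that
$$x_n^t\ge2\nu-4V\nu t/H\ge\tfrac32\nu\qquad\text{for }t\le H/(8V).\tag{19}$$
This holds at $t=0$. Suppose it holds at $t$, and that $t+1\le H/(8V)$. Since $n\in\operatorname{supp}(x^t)$ and $g(\pm e_n)=0$, we can apply Lemma A.1(b) to $\mathcal G-\frac V2\|\cdot\|^2$ with $v=\pm e_n$. This gives
$$|\partial_n\mathcal G(x^t)|\le V|x_n^t|+\sqrt{2V\epsilon}\le4V\nu.$$
So the last entry of $x^t-\nabla\mathcal G(x^t)/H$ is at least $2\nu-4V\nu(t+1)/H\ge\frac32\nu$. If $\Pi_s$ discarded this entry, then $x^{t+1}$ would have $s\ge4$ entries of magnitude at least $\frac32\nu$. That would give $F(x^{t+1})\ge9\epsilon$, a contradiction. This proves (19).

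By (19), $F(x^t)\ge\frac94\epsilon$ for all $t\le H/(8V)$. The claim follows from (18).

**(b)** Put $\gamma\triangleq\epsilon/(4L^2)$. Suppose that $F(x^t)>2\epsilon$ and $\|x^t\|\le\|x^0\|$. Let $S\triangleq\operatorname{supp}(x^t)\cup\operatorname{supp}(x^{t+1})$. Since $|S|\le2s$ and $V\epsilon\le L^2/4$,
$$\|p_S^t\|\le V\|x^0\|+\sqrt2L\le2\sqrt2L.$$
Convexity gives $\langle p^t,x^t\rangle\ge F(x^t)-F(0)>2\epsilon$. Therefore
$$\|x^{t+1}\|^2\le\|(x^t-\gamma p^t)_S\|^2\le\|x^t\|^2-4\gamma\epsilon+8\gamma^2L^2=\|x^t\|^2-\frac{\epsilon^2}{2L^2}.$$
Since $\|x^0\|^2=8\epsilon/V$, at most $16L^2/(V\epsilon)$ such steps can occur before $F(x^t)\le2\epsilon$. ∎
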